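# The rough generalized Wendland covariance model on networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Wendland covariance model was recently extended to smoothness parameters $-1/2<\kappa<0$. We show that this rough range behaves very differently from the original one on networks equipped with the resistance metric. For fixed $\kappa$ in this range, the smallest shape parameter that makes the model valid on all networks with at most $m$ edges is asymptotic to $c_\kappa(\log m)^4$ as $m\to\infty$. The constant is characterized through a Volterra operator and lies between $1/(16\pi^4|\kappa|)$ and $1/(8\pi^4|\kappa|)$. Stars are asymptotically the worst networks. By contrast, the shape parameter must grow at least linearly in $m$ when $\kappa=0$, and no value suffices when $\kappa>0$ and $m$ is large.

**Keywords and phrases:** Compact support, Matérn model, metric graph, resistance metric.

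## 1. Introduction

Observations taken along rivers, roads or dendrites are naturally modeled by Gaussian random fields (RFs) indexed by the points of a network. Euclidean covariance models are often invalid on such domains. Anderes, Møller and Rasmussen [2] showed that completely monotone functions remain valid on every network when distance is measured by effective resistance. This includes the Matérn ($\mathcal{MT}$) model with smoothness $0<\nu\le1/2$. Other approaches use differential equations on the network [8] or other metrics [7].

Completely monotone correlations never vanish, so their covariance matrices are dense. In Euclidean spaces, a standard remedy is the generalized Wendland ($\mathcal{GW}$) model [12, 5]. It has compact support, a smoothness parameter $\kappa$ and a shape parameter $\mu$. After rescaling, it converges to the $\mathcal{MT}$ model with $\nu=\kappa+1/2$ as $\mu\to\infty$ [3]. At a fixed correlation scale, its support radius is roughly proportional to $\mu$, so sparsity requires a small $\mu$.

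On networks, the available guarantees require a large $\mu$. A tree with $m\ge3$ leaves embeds in $\mathbb R^{\lceil m/2\rceil}$ with the $\ell_1$ norm. By a criterion of Gneiting [11], the Askey model, which is the case $\kappa=0$, is then valid when $\mu\ge2\lceil m/2\rceil-1$ [2, Theorem 5]. The space-time constructions in [16, 15] use the same embedding, and [15, Section 3.4] concludes that such models are unsuitable for trees with many leaves. Alegría [1] obtains the condition $\mu\ge(m+1)/2$ after changing the metric of the tree. All these bounds are linear in $m$.

Bevilacqua, Emery and Faouzi [4] extended the $\mathcal{GW}$ model to $-1/2<\kappa<0$ in order to describe rough Euclidean data. The $\mathcal{MT}$ limits of these new members have $\nu<1/2$, so they are valid on every network. This suggests a question that does not seem to have been asked: does roughness make compact support cheaper on a network?

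We show that it does. For fixed $-1/2<\kappa<0$, the shape parameter needed for all networks with at most $m$ edges, with arbitrary cycles and edge lengths, is asymptotic to $c_\kappa(\log m)^4$. The same asymptotic formula holds for trees with at most $m$ leaves.

Section 2 introduces networks and recalls the $\mathcal{MT}$ model. Section 3 treats the $\mathcal{GW}$ model and states the main theorem. Section 4 concludes. The main proofs are in the Appendix.

## 2. The Matérn correlation model on a network

A *network* $\mathcal N$ is a finite connected graph whose edges are identified with intervals of positive finite length. Its points are the vertices and the points of the edges. Loops and multiple edges are allowed. Let $H^1(\mathcal N)$ be the space of continuous functions that are absolutely continuous on each edge and have a square integrable derivative. The *resistance metric* is

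$$R(x,y)=\sup\Big\{(u(x)-u(y))^2:\ u\in H^1(\mathcal N),\ \int_{\mathcal N}u'^2\le1\Big\}.\tag{2.1}$$

It is a metric, it is at most the shortest-path distance, and the two coincide on trees [2, Propositions 2–4].

Let $\Psi_m$ be the class of continuous functions $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=1$ such that $\phi(R(x,y))$ is positive semidefinite on every network with at most $m$ edges. These classes decrease with $m$. Since edge lengths are arbitrary, each class is closed under rescaling and under scale mixtures.

For $0<\nu<1/2$, the $\mathcal{MT}$ correlation can be written as [14, 10.32.8]

$$\mathcal{MT}_{\nu,\beta}(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}\Big(\frac r\beta\Big)^\nu\mathcal K_\nu\Big(\frac r\beta\Big)=\frac{2}{B(\frac12-\nu,\nu)}\int_1^\infty e^{-rt/\beta}(t^2-1)^{-\nu-1/2}\,dt.\tag{2.2}$$

Exponential correlations belong to every $\Psi_m$ [2, Theorem 1], and hence so does (2.2).

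## 3. The generalized Wendland correlation model on a network

### 3.1. The model and its validity threshold

For $\kappa>-1/2$ and $\mu,\beta>0$, let

$$\mathcal{GW}_{\kappa,\mu,\beta}(r)=\frac1{B(2\kappa+1,\mu)}\int_{r/\beta}^1\Big(u^2-\frac{r^2}{\beta^2}\Big)^\kappa(1-u)^{\mu-1}\,du,\qquad0\le r<\beta,\tag{3.1}$$

and let the function vanish for $r\ge\beta$. This agrees with the definition in [4], by integration by parts for $\kappa>0$ and by analytic continuation in $\kappa$ otherwise. For $\kappa=0$ it is the Askey function $(1-r/\beta)_+^\mu$.

We use two mixture formulas, verified in Appendix A.1. First, for $\mu'>\mu$,

$$\mathcal{GW}_{\kappa,\mu',1}(r)=\mathbb E\,\mathcal{GW}_{\kappa,\mu,\mathsf B}(r),\qquad\mathsf B\sim\mathrm{Beta}(\mu+2\kappa+1,\ \mu'-\mu).\tag{3.2}$$

Second, for $-1/2<\kappa<0$ and $\mu+2\kappa>0$, there is a counterpart of (2.2):

$$\mathcal{GW}_{\kappa,\mu,\beta}(r)=\frac2{B(-\kappa,\kappa+\frac12)}\int_1^\infty\Big(1-\frac{rt}\beta\Big)_+^{\mu+2\kappa}(t^2-1)^{-\kappa-1}\,dt.\tag{3.3}$$

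Define the *validity threshold*

$$\mu_\kappa(m)=\inf\{\mu>0:\ \mathcal{GW}_{\kappa,\mu,\beta}\in\Psi_m\},\qquad\inf\emptyset=\infty.$$

It does not depend on $\beta$. By (3.2), the model belongs to $\Psi_m$ for every $\mu>\mu_\kappa(m)$.

### 3.2. Nonnegative values of the smoothness parameter

For comparison, we first apply an elementary constraint of the kind developed in [2, Section 5]. On a star with $m$ edges, take the center and one point at distance $r$ from it on each edge. The Cauchy–Schwarz inequality, applied to the RF at the center and to its sum over the other points, gives

$$m\,\phi(r)^2\le1+(m-1)\phi(2r),\qquad\phi\in\Psi_m.\tag{3.4}$$

**Example 1** ($\kappa=0$). Take $\phi(r)=(1-r/\mu)_+^\mu$ with $\mu=m/7$. As $m\to\infty$,

$$m(\phi(1)^2-\phi(2))\to7e^{-2},\qquad1-\phi(2)\to1-e^{-2}<7e^{-2}.$$

Thus (3.4) fails, and $\mu_0(m)\ge m/7$ for all large $m$.

**Example 2** ($\kappa>0$). By (3.4), the variogram $\gamma=1-\phi$ satisfies $(m-1)\gamma(2r)\le2m\gamma(r)$. Differentiating (3.1) shows that, as $r\to0$, $\gamma'(r)$ is asymptotic to a positive multiple of $r^{2\kappa}$, $r\log(1/r)$ or $r$, according as $\kappa<1/2$, $\kappa=1/2$ or $\kappa>1/2$. Hence $\gamma(2r)/\gamma(r)\to2\cdot4^{\min(\kappa,1/2)}$. It follows that $\mu_\kappa(m)=\infty$ whenever $m>(1-4^{-\min(\kappa,1/2)})^{-1}$.

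### 3.3. Validity conditions in the rough range

Let $-1/2<\kappa<0$. On the Hilbert space $L^2((0,1),r^{-\kappa-1}dr)$, consider the Volterra operator and the quadratic forms

$$V\varphi(r)=\int_r^1\varphi(t)\,dt,\qquad q_\lambda(\varphi)=\sum_{j=0}^\infty\frac{(-\lambda)^j}{j!}\|V^j\varphi\|^2.$$

Put

$$\lambda_\kappa=\sup\{\lambda\ge0:\ q_\lambda(\varphi)\ge0\text{ for all }\varphi\}.\tag{3.5}$$

**Theorem 1.** *Fix $-1/2<\kappa<0$. Then $\mu_\kappa(m)$ is finite for every $m$, and*

$$\lim_{m\to\infty}\frac{\mu_\kappa(m)}{(\log m)^4}=c_\kappa:=\frac1{4\pi^4\lambda_\kappa}.$$

*The limit is unchanged if validity is required only on stars with $m$ edges, or only on trees with at most $m$ leaves. Moreover,*

$$\frac1{16\pi^4|\kappa|}\le c_\kappa\le\frac1{8\pi^4|\kappa|},$$

*and $8\pi^4|\kappa|\,c_\kappa\to1$ as $\kappa\uparrow0$.*

The proof is in the Appendix. Informally, the fourth power arises as follows. Passing from (2.2) to (3.3) perturbs the rate $t$ by an imaginary amount of relative size $\mu^{-1/2}$. Near the endpoint $t=1$, a network with $m$ edges can resolve rates only to within about $(\log m)^{-2}$, as a polynomial of degree $\log m$ would. Validity fails when the perturbation exceeds this resolution.

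### 3.4. Consequences for the reparameterized model

The reparameterization of [3, 4] is $\mathcal{RGW}_{\kappa,\mu,\beta}=\mathcal{GW}_{\kappa,\mu,\delta}$, with support radius

$$\delta=\beta\Big(\frac{\Gamma(\mu+2\kappa+1)}{\Gamma(\mu)}\Big)^{1/(1+2\kappa)}.$$

Here $\beta$ is the scale of the limiting $\mathcal{MT}$ model. Since $\delta$ increases with $\mu$ and $\delta\sim\beta\mu$, Theorem 1 gives the following.

**Corollary 1.** *Fix $-1/2<\kappa<0$ and $\beta>0$. The infimum of the support radii of the models $\mathcal{RGW}_{\kappa,\mu,\beta}$ that belong to $\Psi_m$ is asymptotic to $c_\kappa\beta(\log m)^4$ as $m\to\infty$.*

For $\kappa=0$, the corresponding radius is eventually at least $\beta m/7$. For $\kappa=-1/4$, the value used in the simulations of [4], one has $0.0025<c_\kappa<0.0052$.

## 4. Conclusions

On networks, the sign of $\kappa$ separates three regimes. For large $m$, the validity threshold is infinite if $\kappa>0$, at least linear in $m$ if $\kappa=0$, and asymptotic to $c_\kappa(\log m)^4$ if $-1/2<\kappa<0$. In particular, the mixture (3.3) can be valid on networks of superpolynomial size in $\mu$, although each of its Askey components already fails on a star of linear size.

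Theorem 1 is asymptotic and concerns the worst network. Its leading term is therefore not a certificate of validity at a given $m$, and a particular network may allow a smaller shape parameter. Explicit bounds for finite $m$ remain to be found.

## Appendix A

Except in A.1, we fix $-1/2<\kappa<0$ and write $\alpha=-\kappa$ and $\nu=\kappa+1/2$. Both lie in $(0,1/2)$. The letters $C$ and $c$ denote positive constants that never depend on $m$ or on the network.

### A.1. The mixture formulas

By Fubini's theorem, for $z>0$,

$$\int_0^\infty r^{z-1}\mathcal{GW}_{\kappa,\mu,1}(r)\,dr=\frac{B(z+2\kappa+1,\mu)\,B(z/2,\kappa+1)}{2B(2\kappa+1,\mu)}.$$

This depends on $\mu$ only through the factor $\Gamma(\mu+2\kappa+1)/\Gamma(z+\mu+2\kappa+1)$, which proves (3.2).

For $\beta=1$, the integral in (3.3) has Mellin transform $\frac12B(z,\mu+2\kappa+1)B(-\kappa,z/2+\kappa+1/2)$. By the duplication formula, both transforms are constant multiples of

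$$\frac{2^z\,\Gamma(z/2)\,\Gamma(z/2+\kappa+1/2)}{\Gamma(z+\mu+2\kappa+1)}.$$

Evaluation at $r=0$ gives the constant in (3.3).

### A.2. Exponential kernels with a complex rate

The sufficiency proof uses the network only through the following lemma. Its partition of unity, with a logarithmic loss, is in the spirit of those used for Lipschitz extension [13].

**Lemma 1.** *Let $\mathcal N$ have at most $m$ edges, let $f=\sum_if_i\delta_{x_i}$ be a finitely supported real measure on $\mathcal N$, and put*

$$G(z)=\sum_{i,j}f_if_j\,e^{-zR(x_i,x_j)}.$$

*Then, for $t>0$ and $\operatorname{Re}z>0$,*

$$|G(z)|\le M\,\Lambda(z/t)\,G(t),\qquad\Lambda(z)=(1+|z|)^2\Big(1+\frac1{\operatorname{Re}z}\Big),\tag{A.1}$$

*where $M=C_0\,m(2+\log m)^2$ and $C_0$ is an absolute constant.*

*Proof.* Multiplying all lengths by $t$, we may assume $t=1$.

*Step 1: geometry.* Orient the edges. Let $P$ be the orthogonal projection of $L^2(\mathcal N)$ onto the closed subspace $\{u':u\in H^1(\mathcal N)\}$, and let $\Pi=I-P$. Functions in the range of $\Pi$ are constant on each edge. Thus $\Pi$ has a kernel that is constant on each product of two edges, and $\iint\Pi(x,y)^2\,dx\,dy=\operatorname{rank}\Pi\le m$.

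Let $\Phi(x)$ be the image under $P$ of the signed indicator of a path from a fixed vertex to $x$. Then

$$u(x)-u(y)=\langle u',\Phi(x)-\Phi(y)\rangle,\qquad R(x,y)=\|\Phi(x)-\Phi(y)\|^2,$$

which realizes the Hilbert space embedding of [2]. Expanding the norm shows that, on a product of two edges, $R$ is a quadratic polynomial with mixed derivative $2\Pi(x,y)$, plus $|x-y|$ if the two edges coincide. By the triangle inequality, $|\partial_xR|\le1$ and $|\partial_yR|\le1$.

Divide each edge of length $\ell$ into $\lceil\ell\rceil$ equal parts. Let $S$ consist of the vertices and the division points, and let $\omega$ be length measure plus counting measure on $S$. We claim that

$$\sup_x\int e^{-aR(x,y)}\,\omega(dy)\le Cm(1+1/a),\qquad a>0.\tag{A.2}$$

Declare $x$ to be a vertex, so that there are at most $m+1$ edges and $m+2$ vertices. Suppose $y$ has coordinate $r$ in an edge of length $\ell$. Testing (2.1) with the tent function on that edge that peaks at $y$ gives

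$$R(x,y)\ge r(\ell-r)/\ell\ge\tfrac12\min(r,\ell-r).$$

The division points in an edge are at least $1/2$ apart. Each edge therefore contributes at most $C(1+1/a)$, which proves (A.2).

Equip $H^1(\mathcal N)$ with the norm $\|u\|_*^2=\int|u'|^2dx+\int|u|^2d\omega$. Let $g$ be the real function such that $\int u\,df=\langle u,g\rangle_*$ for all $u$.

*Step 2: an upper bound for $|G(z)|$.* Put $K=e^{-zR}$ and

$$U(x)=\int K(x,y)f(dy)=\int K(x,y)g(y)\,\omega(dy)+\int\partial_yK(x,y)\,g'(y)\,dy.$$

Differentiating on each edge, and accounting for the jump of $\partial_yK$ on the diagonal, gives almost everywhere

$$U'(x)=\int\partial_xK\,g\,d\omega+2zg'(x)+\int\big(z^2\,\partial_xR\,\partial_yR-2z\Pi\big)K\,g'\,dy.$$

The kernel $\Pi K$ has Hilbert–Schmidt norm at most $\sqrt m$. Every other kernel in these two formulas is bounded in modulus by $(1+|z|)^2e^{-R\operatorname{Re}z}$. Schur's test and (A.2) give $\|U\|_*\le Cm\Lambda(z)\|g\|_*$. Hence

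$$|G(z)|=|\langle U,g\rangle_*|\le Cm\Lambda(z)\|g\|_*^2.\tag{A.3}$$

*Step 3: a lower bound for $G(1)$.* Let $k=2+\log m$. For $p\in S$, define

$$\chi_p(x)=\frac{e^{-kR(x,p)}}{\sum_{q\in S}e^{-kR(x,q)}},\qquad v_p(x)=g(x)\chi_p(x)e^{R(x,p)}.$$

Then $\sum_p\chi_p=1$ and $|\chi_p'|\le2k\chi_p$. Also,

$$D(x):=\sum_p\chi_p(x)e^{R(x,p)}\le C.\tag{A.4}$$

Indeed, the terms with $R(x,p)\le2$ sum to at most $e^2$. Every point is within distance $1$ of $S$, so the denominator of $\chi_p$ is at least $e^{-k}$. Each remaining term is therefore at most $e^{4-k}e^{-R(x,p)}$, and (A.2) applies.

Let $W$ be Gaussian white noise on $L^2(\mathcal N)$, and put

$$X(x)=\sqrt2\,W(\Phi(x)),\qquad\xi_p=W(v_p')/\sqrt2,\qquad\Xi_p=e^{iX(p)}\big(v_p(p)+i\xi_p\big).$$

Then $G(1)=\mathbb E|\int e^{iX}df|^2$ and $\operatorname{Cov}(\xi_p,X(x)-X(y))=v_p(x)-v_p(y)$. For a centered Gaussian vector $(Y,\xi)$ and a polynomial $Q$,

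$$\mathbb E[e^{iY}Q(\xi)]=e^{-\operatorname{Var}(Y)/2}\,\mathbb E\,Q\big(\xi+i\operatorname{Cov}(\xi,Y)\big).$$

It follows that

$$\mathbb E[\overline{\Xi_p}\,e^{iX(x)}]=e^{-R(x,p)}v_p(x),\qquad\mathbb E[\Xi_p\overline{\Xi_q}]=e^{-R(p,q)}\Big(v_p(q)v_q(p)+\tfrac12\int v_p'v_q'\Big).$$

Thus $\Xi=\sum_p\Xi_p$ satisfies $\mathbb E[\overline\Xi\,e^{iX(x)}]=g(x)$.

By symmetry and the inequality $2|g(p)g(q)|\le g(p)^2+g(q)^2$,

$$\sum_{p,q}e^{-R(p,q)}v_p(q)v_q(p)=\sum_{p,q}e^{R(p,q)}g(p)g(q)\chi_p(q)\chi_q(p)\le\sum_qg(q)^2D(q).$$

Moreover, $\sum_p|v_p'|\le D\,(|g'|+(2k+1)|g|)$. By (A.4), $\mathbb E|\Xi|^2\le Ck^2\|g\|_*^2$. The Cauchy–Schwarz inequality now yields

$$\|g\|_*^4=\Big|\int g\,df\Big|^2=\Big|\mathbb E\Big[\overline\Xi\int e^{iX}df\Big]\Big|^2\le Ck^2\|g\|_*^2\,G(1).$$

Together with (A.3), this proves (A.1). ∎

### A.3. The limiting problem

We use a classical Paley–Wiener space of Bessel type [10]. Related Volterra operators govern sharp Markov inequalities with Laguerre weights [9].

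**Lemma 2.** *One has $2\alpha\le\lambda_\kappa\le4\alpha$, and $\lambda_\kappa/\alpha\to2$ as $\alpha\to0$. If $0\le\lambda<\lambda_\kappa$, then $q_\lambda(\varphi)>0$ for every $\varphi\ne0$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$\|V\|^2\le\int_0^1r^{\alpha-1}\int_r^1t^{1-\alpha}\,dt\,dr=\frac1{2\alpha}.$$

For $\lambda\le2\alpha$, the terms of the alternating series $q_\lambda$ are therefore nonincreasing in modulus, and $q_\lambda\ge0$.

Multiplication of exponential series gives

$$q_\lambda(\varphi)=\sum_{k\ge0}\frac{(\lambda'-\lambda)^k}{k!}\,q_{\lambda'}(V^k\varphi).$$

Suppose that $q_{\lambda'}\ge0$ and $0\le\lambda<\lambda'$. Then $q_\lambda\ge0$. If $q_\lambda(\varphi)=0$, all the numbers $q_{\lambda'}(V^k\varphi)$ vanish, and the same identity at $\lambda=0$ gives $\|\varphi\|^2=0$. This proves the last assertion.

For $\lambda\le4\alpha$, the terms are nonincreasing in modulus from $j=1$ onward, so $q_\lambda$ is at most the sum of its first three terms. Take $\varphi(r)=r^{1-\alpha}$. Then

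$$\|\varphi\|^2=\frac1{2-\alpha},\qquad\|V\varphi\|^2=\frac1{\alpha(4-\alpha)},\qquad0\le V^2\varphi(r)\le\frac{1-r}{3-\alpha},$$

where the last bound follows from convexity. For $0<a\le4$ we obtain

$$q_{a\alpha}(\varphi)\le\frac1{2-\alpha}-\frac a{4-\alpha}+\frac{a^2\alpha}{(3-\alpha)^2(1+\alpha)(2+\alpha)}.$$

When $a=4$, the first two terms sum to at most $-0.4$ and the third is below $0.35$. Hence $\lambda_\kappa\le4\alpha$. For fixed $a\in(2,4]$, the right side tends to $1/2-a/4<0$ as $\alpha\to0$, which gives the stated limit. ∎

Let $\mathcal B$ be the space of entire functions $F$ such that

$$\int_0^\infty|F(x)|^2x^{\alpha-1}dx<\infty,\qquad|F(\zeta^2)|\le C_F(1+|\zeta|)e^{2|\operatorname{Im}\zeta|}\quad(\zeta\in\mathbb C).$$

Write $F^*(z)=\overline{F(\bar z)}$, and let $p_\infty$ be the standard normal density. For $s>0$, put

$$\mathcal Q_s(F)=\int_0^\infty\!\!\int_{\mathbb R}(FF^*)(u^2+is\eta)\,p_\infty(\eta)\,d\eta\;u^{-2\nu}du.$$

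The Hankel transform

$$\mathcal H\varphi(x)=\int_0^\infty\varphi(r)\,j(rx)\,r^{\alpha-1}dr,\qquad j(x)=\sum_{k\ge0}\frac{(-x)^k}{k!\,\Gamma(k+\alpha)}=x^{(1-\alpha)/2}J_{\alpha-1}(2\sqrt x),$$

is a unitary involution of $L^2((0,\infty),r^{\alpha-1}dr)$.

**Lemma 3.**

1. *$\mathcal H$ maps $L^2((0,1),r^{\alpha-1}dr)$ onto $\mathcal B$.*
2. *For $F=\mathcal H\varphi\in\mathcal B$, the integral $\mathcal Q_s(F)$ converges absolutely and equals $\frac12q_{s^2}(e^{-s^2V^2/2}\varphi)$.*
3. *Let $A$ be entire and nonnegative on $\mathbb R$. Suppose that $\int_0^\infty A(x)x^{\alpha-1}dx<\infty$ and $|A(\zeta^2)|\le C(1+|\zeta|)e^{4|\operatorname{Im}\zeta|}$. Then $A=FF^*$ for some $F\in\mathcal B$.*

*Proof.* (1) The bound $|j(\zeta^2)|\le C(1+|\zeta|)e^{2|\operatorname{Im}\zeta|}$ shows that the image lies in $\mathcal B$.

Conversely, let $F\in\mathcal B$ and define $F_\varepsilon(\zeta^2)=F(\zeta^2)\big(\sin(\varepsilon\zeta)/(\varepsilon\zeta)\big)^4$. Write $J_{\alpha-1}$ as the average of the two Hankel functions. By [14, 10.11.5],

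$$\mathcal HF_\varepsilon(r)=r^{(1-\alpha)/2}\int_{\mathbb R}F_\varepsilon(u^2)\,u^\alpha H^{(1)}_{\alpha-1}(2\sqrt r\,u)\,du,$$

with boundary values taken from the upper half-plane. The integrand is $O(|u|^{2\alpha-1})$ at zero. If $\sqrt r\ge1+2\varepsilon$, it is $O(|u|^{-3})$ at infinity in that half-plane, so the integral vanishes. Since $F_\varepsilon\to F$ in norm as $\varepsilon\to0$, the function $\mathcal HF$ is supported in $[0,1]$.

(2) Comparison of Taylor coefficients gives $(\mathcal H\varphi)'=-\mathcal HV\varphi$. Hence $F(\cdot+z)=\mathcal H(e^{-zV}\varphi)$. This proves absolute convergence and gives

$$2\mathcal Q_s(F)=\int\langle e^{-is\eta V}\varphi,e^{is\eta V}\varphi\rangle\,p_\infty(\eta)\,d\eta=\sum_{k,l}c_{kl}\langle V^k\varphi,V^l\varphi\rangle.$$

Here $\sum c_{kl}a^kb^l=e^{-s^2(a+b)^2/2}=e^{-s^2ab}e^{-s^2a^2/2}e^{-s^2b^2/2}$. Expanding the first factor gives the formula.

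(3) This is a factorization of Fejér–Riesz type; see [6]. We may assume $A\not\equiv0$. Since $A$ has order at most $1/2$, it is a Hadamard product of genus zero. Its real zeros have even multiplicity, and its other zeros occur in conjugate pairs.

Form $F$ from the zeros in the upper half-plane and the real zeros with half their multiplicities. After normalization, $A=FF^*$, and $F$ has order at most $1/2$. Since $|F|^2=A$ on $\mathbb R$, the required integral is finite, and the required bound on $F(\zeta^2)$ holds on both coordinate axes. The Phragmén–Lindelöf principle, applied to $F(\zeta^2)e^{2i\zeta}/(\zeta+i)$ in the two upper quadrants, extends the bound to the upper half-plane. Evenness in $\zeta$ extends it to $\mathbb C$. ∎

### A.4. A rescaled integral representation

Fix $s>0$. From now on, constants may depend on $s$. For large $m$, set

$$\Omega=\frac{\log m}{2\pi},\qquad n=\frac{4\Omega^4}{s^2}=\frac{(\log m)^4}{4\pi^4s^2},\qquad\phi_n(r)=\int_1^\infty\Big(1-\frac{rt}n\Big)_+^n(t^2-1)^{-\kappa-1}dt.$$

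By (3.3), $\phi_n$ is a positive multiple of $\mathcal{GW}_{\kappa,\,n-2\kappa,\,n}$.

Laplace inversion of $z^{-n-1}$ on the line $\operatorname{Re}z=1$ gives

$$\Big(1-\frac rn\Big)_+^n=\int_{\mathbb R}e^{-r(1+i\eta/\sqrt n)}p_n(\eta)\,d\eta,\qquad p_n(\eta)=\frac{\Gamma(n+1)e^n}{2\pi n^{n+1/2}}\,\frac{e^{i\sqrt n\,\eta}}{(1+i\eta/\sqrt n)^{n+1}}.$$

In particular, $\int p_n=1$. By Stirling's formula, $p_n\to p_\infty$ pointwise and $|p_n(\eta)|\le C(1+\eta^2/n)^{-(n+1)/2}$. With $I_n=[-\sqrt n/100,\sqrt n/100]$, it follows that

$$|p_n(\eta)|\le Ce^{-\eta^2/4}\ \text{ on }I_n,\qquad\int_{\mathbb R\setminus I_n}(1+\eta^2)|p_n(\eta)|\,d\eta\le Ce^{-cn}.\tag{A.5}$$

For $G$ bounded and holomorphic in the right half-plane, define

$$T_n(G)=\int_1^\infty\!\!\int_{\mathbb R}G\big(t(1+i\eta/\sqrt n)\big)\,p_n(\eta)\,d\eta\;(t^2-1)^{-\kappa-1}dt.$$

For the function $G$ of Lemma 1, this equals $\sum_{i,j}f_if_j\phi_n(R(x_i,x_j))$.

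Substitute $t=\cosh(u/\Omega)$, and put

$$h(\zeta)=G(\cosh(\zeta/\Omega)),\qquad w_\Omega(u)=|\Omega\sinh(u/\Omega)|^{-2\nu},$$

$$\zeta(u,\eta)=\Omega\operatorname{arccosh}\big(\cosh(u/\Omega)(1+i\eta/\sqrt n)\big).$$

Then

$$\Omega^{1-2\nu}T_n(G)=\int_0^\infty\!\!\int_{\mathbb R}h(\zeta(u,\eta))\,p_n(\eta)\,d\eta\;w_\Omega(u)\,du.\tag{A.6}$$

Note that $w_\Omega(u)\le|u|^{-2\nu}$ and $w_\Omega(u)\to|u|^{-2\nu}$.

For $t>1$ and real $y$, we have $|t(1+iy)+1|\ge t+1$ and $|t(1+iy)-1|\ge\max(t-1,t|y|)$. The derivative of $y\mapsto\operatorname{arccosh}(t(1+iy))$ thus has modulus at most $\min(|y|^{-1/2},\,t/\sqrt{t^2-1})$. Integrating, and using $\coth\theta\le1+1/\theta$, we get

$$|\zeta(u,\eta)-u|\le\min\Big\{\sqrt{2s|\eta|},\ \frac{s|\eta|}2\Big(\frac1u+\frac1\Omega\Big)\Big\}.\tag{A.7}$$

For $\eta\in I_n$, the first bound is at most $\Omega/5$. Finally, Taylor expansion of $\cosh$ shows that, for fixed $u$ and $\eta$,

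$$\zeta(u,\eta)^2\longrightarrow u^2+is\eta\qquad(m\to\infty).\tag{A.8}$$

### A.5. Proof of Theorem 1

**Sufficiency.** Let $s^2<\lambda_\kappa$. We show that, for all large $m$, $\phi_n$ is positive semidefinite on every network with at most $m$ edges.

Suppose not. Then, along a sequence $m\to\infty$, there are functions $G$ as in Lemma 1 with $T_n(G)<0$. They are not identically zero, so by (A.1) they are positive on $(0,\infty)$. Normalize them so that

$$\int_0^\infty h(u)\,w_\Omega(u)\,du=1.$$

*Step 1: bounds off the real axis.* Put $g(\theta)=G(\cosh\theta)$ and fix $b\in[1,\pi/2)$. For real $\theta$, the ratio $\cosh(\theta+ib)/\cosh\theta$ has modulus at most $1$ and real part $\cos b$. By (A.1),

$$|g(\theta+ib)|\le M_b\,g(\theta),\qquad M_b=4M(1+1/\cos b).$$

The function $g$ is bounded and holomorphic on the strip $0\le\operatorname{Im}\theta\le b$, so $\log|g|$ is at most the Poisson integral of its boundary values. Seen from height $y$, the upper boundary has harmonic measure $y/b$. The last display and Jensen's inequality therefore give, for $0<y\le1/2$,

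$$|g(\theta+iy)|\le M_b^{y/b}\,(k_y*g)(\theta).\tag{A.9}$$

Here $k_y$ is the probability density obtained by adding the two Poisson kernels of the strip:

$$k_y(r)=\frac{\sin(\pi y/b)}{2b}\sum_\pm\frac1{\cosh(\pi r/b)\pm\cos(\pi y/b)}\le\frac{C\,y\,e^{-|r|}}{y^2+r^2}.$$

The constant $C$ is independent of $b$.

The function $\log(\sinh\theta/\theta)$ is $1$-Lipschitz and $2\nu<1$. Hence

$$w_1(\theta+r)\le e^{|r|}\,|\theta+r|^{-2\nu}|\theta|^{2\nu}\,w_1(\theta).$$

The half-plane Poisson integral of $|\theta|^{-2\nu}$ is $\operatorname{Re}[(y-i\theta)^{-2\nu}]/\cos(\pi\nu)$, which is at most $C|\theta|^{-2\nu}$. Consequently, for $y\le1/2$, both $(k_y*w_1)(\theta)$ and the average of $w_1$ over $[\theta-y,\theta+y]$ are at most $Cw_1(\theta)$.

Integrate (A.9) against $w_1$, rescale, and use conjugation for the lower half of the strip. This gives

$$\int_{\mathbb R}|h(u+iv)|\,w_\Omega(u)\,du\le Ce^{a_b|v|}\quad(|v|\le\Omega/2),\qquad a_b=\frac{\log M_b}{b\,\Omega}\longrightarrow\frac{2\pi}b,\tag{A.10}$$

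again with $C$ independent of $b$.

Let $h_Y^\sharp(u)=\sup_{|\zeta-u|\le Y}|h(\zeta)|$. By the sub-mean-value inequality, this is at most a constant times the average of $|h|$ over $[u-2Y,u+2Y]\times[-2Y,2Y]$. The bound on averages of the weight, together with (A.10) for $b=1$, gives for large $m$

$$\int_{\mathbb R}h_Y^\sharp(u)\,w_\Omega(u)\,du\le Ce^{14Y},\qquad0<Y\le\Omega/4.\tag{A.11}$$

*Step 2: a limit function.* By (A.11), the even functions $h$ are eventually uniformly bounded on each compact subset of $\mathbb C$. Along a subsequence, they converge locally uniformly to $A(\zeta^2)$, where $A$ is entire. Each $h$ is positive on the real axis and on the segment $i(-\pi\Omega/2,\pi\Omega/2)$. Hence $A\ge0$ on all of $\mathbb R$. By Fatou's lemma,

$$\rho:=\int_0^\infty A(u^2)\,u^{-2\nu}du\le1.$$

Apply Fatou's lemma to (A.10) and then let $b\uparrow\pi/2$. We obtain

$$\int_{\mathbb R}|A((u+iv)^2)|\,|u|^{-2\nu}du\le Ce^{4|v|}.$$

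The sub-mean-value inequality on unit discs now gives $|A(\zeta^2)|\le C(1+|\zeta|)e^{4|\operatorname{Im}\zeta|}$. By Lemma 3, $A=FF^*$ with $F\in\mathcal B$.

*Step 3: the limit of (A.6).* Fix $L>1$ and split the integral into three parts.

(i) For $\eta\notin I_n$, (A.1) gives $|h(\zeta(u,\eta))|\le CM(1+\eta^2)h(u)$. By (A.5), this part is $O(Me^{-cn})$. It tends to zero because $n$ is of order $(\log m)^4$.

(ii) For $\eta\in I_n$ and $u\le L$, the integral in $u$ converges for each fixed $\eta$, by (A.7), (A.8) and locally uniform convergence. By (A.7) and (A.11), it is bounded by $C\exp(14\sqrt{2s|\eta|})$. By (A.5) and dominated convergence, this part tends to

$$\int_0^L\!\!\int_{\mathbb R}A(u^2+is\eta)\,p_\infty(\eta)\,d\eta\;u^{-2\nu}du.$$

(iii) For $\eta\in I_n$ and $u>L$, put $Y=\sqrt{2s|\eta|}+1$, which is at most $\Omega/4$ for large $m$. Cauchy's estimate and (A.7) give

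$$|h(\zeta(u,\eta))-h(u)|\le\frac{s|\eta|}2\Big(\frac1L+\frac1\Omega\Big)h_Y^\sharp(u).$$

By (A.5) and (A.11), this part equals

$$\int_L^\infty hw_\Omega\,du+O(1/L)+o(1)=1-\int_0^LA(u^2)u^{-2\nu}du+O(1/L)+o(1).$$

Letting $m\to\infty$ and then $L\to\infty$, we conclude that

$$\Omega^{1-2\nu}T_n(G)\longrightarrow\mathcal Q_s(F)+1-\rho.$$

If $F=0$, this limit is $1$. Otherwise it is positive by Lemmas 2 and 3, since $s^2<\lambda_\kappa$ and $e^{-s^2V^2/2}$ is invertible. Both cases contradict $T_n(G)<0$.

Thus $\mu_\kappa(m)\le n-2\kappa$ for all large $m$. Since $\mu_\kappa(m)$ is nondecreasing in $m$, it is finite for every $m$. Letting $s^2\uparrow\lambda_\kappa$ gives

$$\limsup_{m\to\infty}\frac{\mu_\kappa(m)}{(\log m)^4}\le\frac1{4\pi^4\lambda_\kappa}.\tag{A.12}$$

**Necessity.** Let $s^2>\lambda_\kappa$. We show that, for all large $m$, $\phi_n$ is not positive semidefinite on a star with $m$ edges.

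By (3.5) and Lemma 3, the bounded quadratic form $\varphi\mapsto\mathcal Q_s(\mathcal H\varphi)$ takes a negative value. Since $V$ is real, the form splits over real and imaginary parts. By density, we may therefore fix a real $\varphi\in C_c^\infty(0,\tau^2)$, with $0<\tau<1$, such that $F=\mathcal H\varphi$ satisfies $\mathcal Q_s(F)<0$. Then $F^*=F$.

Bessel's equation reads $x\,j(rx)=-r^{1-\alpha}\partial_r(r^\alpha\partial_rj(rx))$. Integration by parts shows that $xF(x)$ is also the Hankel transform of a function in $C_c^\infty(0,\tau^2)$. Hence

$$|F(\zeta^2)|\le C(1+|\zeta|)^{-1}e^{2\tau|\operatorname{Im}\zeta|}.\tag{A.13}$$

The function $(\operatorname{arccosh}z)^2$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$. Define

$$\widehat f(z)=\frac2{1+z}\,F\big(\Omega^2(\operatorname{arccosh}z)^2\big).$$

This function is real on the positive axis. In the right half-plane, $|\operatorname{Im}\operatorname{arccosh}z|\le\pi/2$, so (A.13) gives

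$$|\widehat f(z)|\le\frac{Ce^{\pi\tau\Omega}}{|1+z|}=\frac{Cm^{\tau/2}}{|1+z|}.$$

By the Paley–Wiener theorem, $\widehat f$ is the Laplace transform of a real $f\in L^2(0,\infty)$ with $\|f\|_2^2\le Cm^\tau$.

Apply (A.6) to $G=\widehat f^{\,2}$. By (A.5), the part with $\eta\notin I_n$ is $O(me^{-cn})$. By (A.7) and (A.13),

$$|h(\zeta(u,\eta))|\le C(1+u)^{-2}e^{C\sqrt{|\eta|}}.$$

By (A.8), $h(\zeta(u,\eta))\to F(u^2+is\eta)^2$. Dominated convergence yields

$$\Omega^{1-2\nu}T_n(\widehat f^{\,2})\longrightarrow\mathcal Q_s(F)<0.\tag{A.14}$$

Now take the star with $m$ edges of length $n$. On each edge place the signed density $f(r)$, where $r$ is the distance from the center. The quadratic form of $\phi_n(R)$ at this density, divided by $m$, is

$$\int_0^n\!\!\int_0^n\phi_n(|r-r'|)f(r)f(r')\,dr\,dr'+(m-1)\int_0^n\!\!\int_0^n\phi_n(r+r')f(r)f(r')\,dr\,dr'.$$

Since $0\le\phi_n(r)\le Ce^{-r}$, the first integral is at most $C\|f\|_2^2\le Cm^\tau$. Since $\phi_n$ vanishes beyond $n$, the second integral may be extended to $(0,\infty)^2$, where Fubini's theorem identifies it with $T_n(\widehat f^{\,2})$. By (A.14), the whole expression is at most

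$$Cm^\tau-c\,(m-1)(\log m)^{2\nu-1},$$

which is negative for large $m$. A continuous positive semidefinite kernel has a nonnegative quadratic form at every integrable density, so $\phi_n$ is not valid on this star.

By (3.2), the threshold for stars with $m$ edges is therefore at least $n-2\kappa$ for all large $m$. Letting $s^2\downarrow\lambda_\kappa$ gives a lower bound that matches (A.12). This proves the limit, both for stars and for all networks.

A star with $m$ edges is a tree with $m$ leaves. Conversely, a tree with at most $m$ leaves has at most $2m$ edges once its vertices of degree two are suppressed. Since $\log(2m)\sim\log m$, the same limit holds for trees. The assertions about $c_\kappa$ follow from Lemma 2. ∎

## References

[1] Alegría, A. (2026). Repairing covariance functions on metric trees through a Hausdorff-type distance. arXiv:2610.16193.

[2] Anderes, E., Møller, J., and Rasmussen, J. G. (2020). Isotropic covariance functions on graphs and their edges. *Annals of Statistics*, 48(4):2478–2503.

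[3] Bevilacqua, M., Caamaño-Carrillo, C., and Porcu, E. (2022). Unifying compactly supported and Matérn covariance functions in spatial statistics. *Journal of Multivariate Analysis*, 189:104949.

[4] Bevilacqua, M., Emery, X., and Faouzi, T. (2024). Extending the generalized Wendland covariance model. *Electronic Journal of Statistics*, 18:2771–2797.

[5] Bevilacqua, M., Faouzi, T., Furrer, R., and Porcu, E. (2019). Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. *Annals of Statistics*, 47(2):828–856.

[6] Boas, R. P. (1954). *Entire Functions*. Academic Press, New York.

[7] Bolin, D. and Simas, A. B. (2026). Whittle–Matérn metrics and isotropic Gaussian processes on compact metric graphs. arXiv:2610.35732.

[8] Bolin, D., Simas, A. B., and Wallin, J. (2024). Gaussian Whittle–Matérn fields on metric graphs. *Bernoulli*, 30(2):1611–1639.

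[9] Böttcher, A. and Dörfler, P. (2010). Weighted Markov-type inequalities, norms of Volterra operators, and zeros of Bessel functions. *Mathematische Nachrichten*, 283(1):40–57.

[10] de Branges, L. (1968). *Hilbert Spaces of Entire Functions*. Prentice-Hall, Englewood Cliffs.

[11] Gneiting, T. (1998). On $\alpha$-symmetric multivariate characteristic functions. *Journal of Multivariate Analysis*, 64:131–147.

[12] Gneiting, T. (2002). Compactly supported correlation functions. *Journal of Multivariate Analysis*, 83:493–508.

[13] Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160:59–95.

[14] Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press, Cambridge.

[15] Porcu, E., White, P. A., and Genton, M. G. (2022). Nonseparable space-time stationary covariance functions on networks cross time. arXiv:2208.03359.

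[16] Tang, J. and Zimmerman, D. (2020). Space-time covariance models on networks with an application on streams. arXiv:2009.14745.
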